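# On the Cover Time Barrier for Learning and Testing Irreducible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study identity testing of an irreducible $n$-state Markov chain under the infinity matrix norm, given one trajectory with an arbitrary initial state. A tester that examines the matrix row by row must wait until every state has been visited. We ask whether this wait is necessary for every reference chain, and prove two results for any fixed accuracy $\epsilon\in(0,1)$.

The first is a counterexample. We construct non-reversible chains that can be tested in $\mathcal O(t_{\rm cov}/\sqrt{\log\log n})$ steps, where $t_{\rm cov}$ is the cover time. Hence neither the cover time nor any $k$-cover time is a chain-by-chain lower bound.

The second shows that little more can be saved. For every irreducible reference chain, every tester needs $\Omega(t_{\rm cov}/\log\log n)$ steps, with no assumption of reversibility or mixing. For $\epsilon<1/2$, both results carry over to learners that decide when to stop.

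**Keywords:** Markov chains, identity testing, cover time, lower bound

## 1 Introduction

A trajectory of a Markov chain provides samples from a row of the transition matrix only when it visits the corresponding state. Under the infinity matrix norm every row matters, so the natural algorithms wait until they have sampled all rows. Chan, Ding and Li [1] made this precise: if a task on discrete distributions takes $k$ samples, its Markov chain version can be solved in about the $k$-cover time, the time needed to visit every state $k$ times.

Liu and Cheng [2] gave a matching lower bound for learning, and suggested that their hardness results extend to testing irreducible chains. Their hard instances have nearly uniform rows. The lower bounds of Wolfer and Kontorovich for learning [3] and identity testing [4] also use specially designed families. Sethi et al. [5] prove instance-dependent bounds for sequential tests, in terms of relative entropy rates, which are sharp as the error probability tends to zero. These results do not say whether the time to cover a *given* chain is unavoidable.

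To our knowledge, the best previous answer valid for all irreducible chains is the following standard argument. Altering one row shows that a tester needs the maximal hitting time, up to a constant factor. By Matthews' bound [6], this is $\Omega(t_{\rm cov}/\log n)$. A single alternative does not capture the cover time, because an unvisited state may exist with high probability while each particular state is very likely to be visited.

Our first contribution shows that the cover time can be beaten, by a factor of order $\sqrt{\log\log n}$. In our example, a state escapes many laps of the chain because each lap bypasses it through a different rare transition. An alternative chain that bypasses a fixed state must soon repeat a transition, and the tester sees the repetition.

Our second contribution shows that no irreducible chain allows a saving of more than $\mathcal O(\log\log n)$. Thus the largest possible saving is $(\log\log n)^{\Theta(1)}$. We do not determine the exponent, which lies between $1/2$ and $1$.

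The lower bound uses doubly exponential scales, as in generic chaining [7] and its application to cover times by Ding, Lee and Peres [8]. That work, like the earlier $(\log\log n)^2$-approximation of the cover time in [9], concerns reversible chains, and we use none of its results. We also borrow the truncated second moment method (see [10]) and the idea of controlling a chain at a relative entropy cost (see [11]).

### 1.1 Organization

Section 2 gives the definitions and standard tools, and Section 3 states the results. We construct the example in Section 4 and prove the general lower bound in Section 5. Section 6 lists the remaining questions.

### 1.2 Notations

States form the set $[n]$, and $\|M-M'\|_\infty=\max_y\|M_y-M'_y\|_1$. The $k$-cover time $t^{(k)}_{\rm cov}$ is the expected time to visit every state $k$ times, maximized over initial states. We write $t_{\rm cov}=t_{\rm cov}^{(1)}$, so $t_{\rm cov}\le t^{(k)}_{\rm cov}$ for all $k\ge1$. Logarithms are natural.

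## 2 Preliminaries

### 2.1 Testers and Learners

**Definition 1 ($\epsilon$-tester)** *An $\epsilon$-tester for $M$ observes $m$ steps of an unknown irreducible chain $M'$ on $[n]$. For every initial state, it accepts with probability at least $4/5$ if $M'=M$, and rejects with probability at least $4/5$ if $\|M'-M\|_\infty\ge\epsilon$. The least possible $m$ is denoted $m^*(M,\epsilon)$.*

**Definition 2 (Sequential $\epsilon$-learner)** *A sequential $\epsilon$-learner reads a trajectory until a stopping time of its choice and outputs $\hat M$. For every irreducible $M$ and every initial state, it stops almost surely and satisfies $\|\hat M-M\|_\infty<\epsilon$ with probability at least $9/10$.*

### 2.2 Blocks and Changes of Rates

Fix an irreducible $M$, a state $o$ and $T>0$. A *block* is a path of the continuous-time chain that starts at $o$, jumps along the edge $(y,y')$ at rate $q(y,y')=M_{yy'}$, and is killed at rate $q(y,\partial)=1/T$. Jumps along loops are recorded. Its sequence of states is a trajectory of $M$ with an independent geometric number of steps, of mean $T$. We write $\mu$ for the law of a block and $F(y)$ for the expected time it spends at $y$.

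For a function $a$ on edges, including the edges to $\partial$, put
$$\operatorname{jump}(a)=\sum_{\text{jumps }e}a(e),\qquad \operatorname{rate}(a)=\int\sum_{y'}q(X_t,y')\,a(X_t,y')\,dt .$$
For $\rho>0$, let $P^\rho$ be the law of the block with rates $q\rho$.

**Fact 1** *The density of $P^\rho$ with respect to $\mu$ is*
$$\Lambda(\rho)=\exp\big(\operatorname{jump}(\log\rho)-\operatorname{rate}(\rho-1)\big).$$
*Computed between two stopping times, this expression has conditional $\mu$-mean at most $1$.*

**Fact 2** *A supermartingale $(V_i)$ with values in $[0,c]$ satisfies $\mathbb E\sum_i(V_{i+1}-V_i)^2\le 2cV_0$.*

Indeed, $c-V_i$ is a nonnegative submartingale, so the expectation is at most $c^2-(c-V_0)^2$.

**Fact 3** *The time reversal of a block is a Markov chain with initial law $F(y)/T$, rates $F(y')q(y',y)/F(y)$ from $y$ to $y'$, and killing at $o$ at rate $1/F(o)$.*

This follows by comparing path densities. The total rate out of each state is the same in both directions.

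## 3 Main Results

### 3.1 Testing Faster than the Cover Time

**Theorem 1 (The cover time is not a lower bound)** *There are irreducible chains $M^{(d)}$ on $n=n(d)$ states, with $\log\log n=\Theta(d)$, such that for every $\epsilon\in(0,1)$ and all $d\ge d_0(\epsilon)$,*
$$m^*(M^{(d)},\epsilon)=\mathcal O\left(\frac{t_{\rm cov}(M^{(d)})}{\epsilon\sqrt{\log\log n}}\right).$$
*The tester achieving this bound errs with probability at most $1/20$.*

### 3.2 Lower Bound for Every Irreducible Chain

**Theorem 2 (Lower bound on testing)** *There is an absolute constant $c>0$ such that, for every $n\ge3$, every irreducible $M$ on $[n]$ and every $\epsilon\in(0,1)$,*
$$m^*(M,\epsilon)\ge \frac{c\,t_{\rm cov}(M)}{\log\log n}.$$

**Corollary 1 (Sequential learning)** *Let $\epsilon\in(0,1/2)$.*

*(a) For $d\ge d_0(\epsilon)$, there is a sequential $\epsilon$-learner that, when run on $M^{(d)}$ from any state, stops within the bound of Theorem 1 with probability at least $19/20$.*

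*(b) For every sequential $\epsilon$-learner and every irreducible $M$ with $n\ge3$, there is an initial state from which the learner reads at least $c\,t_{\rm cov}(M)/\log\log n$ steps with probability more than $1/10$.*

**Proof of Corollary 1:** For (a), run the tester and output $M^{(d)}$ if it accepts. Otherwise, collect enough fresh samples from every row for the empirical matrix to have error probability at most $1/20$.

For (b), suppose that on $M$ the learner stops within $m$ steps with probability at least $9/10$ from every state. Accept when it stops within $m$ steps and $\|\hat M-M\|_\infty<\epsilon$. This is a $2\epsilon$-tester, so Theorem 2 applies. ■

## 4 Testing Faster than the Cover Time

**Proof of Theorem 1:** Put $n_0=1$. For $1\le l\le d$, put $n_l=2^{4^{d+l}}$ and $p_l=n_l^{-2/3}$. Take a rooted tree in which each node of depth $l-1$ has $n_l/n_{l-1}$ children, and attach one leaf to each node of depth $d$. The nodes are the states, so $2n_d\le n\le3n_d$.

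Arrange the nodes cyclically in depth-first preorder. At a node $v$ of depth $l\in[d]$, the chain takes with probability $p_l$ the *shortcut* of $v$, which leads to the first node after the subtree of $v$. In all other cases it moves to the next node. A *lap* is a path from the root to its next visit, and has at most $n$ steps.

*Cover time.* Toss the shortcut coins in advance for every node and lap. Starting from the root $v_0$, choose $v_l$ to be a child of $v_{l-1}$ whose coin in lap $l$ selects the shortcut. There are at least $n_l^{3/4}$ children, so this step fails with probability at most $\exp(-n_l^{1/12})$. If all steps succeed, the first $d$ laps miss the leaf below $v_d$.

A lap omits at most $n\sum_lp_l=o(n)$ nodes in expectation. With probability $1-o(1)$, the first $d$ laps therefore take at least $dn/2$ steps. Hence $t_{\rm cov}\ge dn/4$ for large $d$.

*The tester.* Let $k=\lceil32\sqrt{d+1}/\epsilon\rceil$.

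**Algorithm 1**
1. Read $(k+1)n$ steps, and reject if some transition is impossible under $M^{(d)}$.
2. Reject if some shortcut is used twice during the first $k$ complete laps.
3. Otherwise accept.

Under $M^{(d)}$, the rejection probability is at most $k^2\sum_ln_lp_l^2=k^2\sum_ln_l^{-1/3}=o(1)$.

Now suppose $\|M'_x-M^{(d)}_x\|_1\ge\epsilon$. For large $d$ we have $p_1\le\epsilon/4$, so $M'$ moves from $x$ to the next node with probability at most $1-\epsilon/4$. Consider independent *attempts*, each running $M'$ from the root until it returns or makes an impossible transition. Give an attempt the label $0$ if it makes an impossible transition. Otherwise, give it the label $v$ if it uses the shortcut of a node $v$ that is $x$ or an ancestor of $x$. At most one such $v$ exists, and there are at most $d+1$ possible labels.

An attempt that does not reach $x$ is labelled. One that reaches $x$ is labelled with conditional probability at least $\epsilon/4$. By Chebyshev's inequality, at least $s=\lceil4\sqrt{d+1}\rceil$ of $k$ attempts are labelled, with probability $1-o(1)$.

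The labels are i.i.d., and acceptance requires them to be distinct. The uniform law maximizes the chance of distinct values, so $s$ labels are distinct with probability at most $\exp(-s(s-1)/(2d+2))\le e^{-4}$. Both errors are thus below $1/20$ for large $d$. The number of steps is $\mathcal O(n\sqrt d/\epsilon)=\mathcal O(t_{\rm cov}/(\epsilon\sqrt d))$. ■

## 5 Lower Bound for Every Irreducible Chain

### 5.1 Reduction to Hiding a State

**Proposition 1 (Hiding a state)** *There are absolute constants $c_0,c_1$ such that the following holds for all sufficiently large $n$. Suppose that*

*(A1) a block visits each given state with probability at least $1/2$;*

*(A2) $K=\lceil c_0\log\log n\rceil$ independent blocks leave some state unvisited with probability at least $1/2$.*

*Then there is a finitely supported distribution on triples $(x,\rho,G)$, where $\rho>0$ and $G$ is an event on which the block avoids $x$, such that $Z=\mathbb E_{(x,\rho,G)}[\Lambda(\rho)\mathbf 1_G]$ satisfies*
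$$\mathbb E_\mu Z\ge1/2,\qquad \mathbb E_\mu Z^2\le c_1 .$$

**Proof of Theorem 2:** Take an $\epsilon$-tester that uses $m$ steps. Since $\epsilon<1$, any row $M_x$ can be replaced by a row of full support at distance at least $\epsilon$, and the chain stays irreducible. The two chains agree until they visit $x$. So from every state, $M$ visits $x$ within $m$ steps with probability at least $3/5$, and all expected hitting times are at most $2m$. In particular $t_{\rm cov}\le2nm$, which settles bounded $n$.

Fix a constant $\delta\le1/6$ with $\sqrt{2\delta c_1}+\delta<1/2$. The majority of $r$ consecutive runs of the tester errs with probability at most $\delta$, for a suitable constant $r$. Put $T=rm/\delta$ and fix any $o$. Then (A1) holds. Let $\mathcal A$ be the event that the block survives $rm$ steps and the majority accepts them. We have $\mu(\mathcal A^c)\le2\delta$.

Suppose (A2) holds. Given $(x,\rho,G)$, normalize the non-killing rates $q\rho$ to a stochastic matrix, and replace row $x$ as above. This gives an irreducible chain $M'$ that is $\epsilon$-far from $M$. An initial sequence of states avoiding $x$ is at least as likely under $M'$ as under $P^\rho$. Hence $P^\rho(G\cap\mathcal A)\le\delta$, and Cauchy–Schwarz gives
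$$\tfrac12\le\mathbb E_\mu[Z;\mathcal A]+\mathbb E_\mu[Z;\mathcal A^c]\le\delta+\sqrt{2\delta c_1},$$
a contradiction.

Thus $K$ blocks cover $[n]$ with probability at least $1/2$. One trajectory produces independent blocks by returning to $o$ between them. Therefore $t_{\rm cov}\le2K(T+2m)=\mathcal O(m\log\log n)$. ■

It remains to prove Proposition 1. We cut a block into windows at $\mathcal O(\log\log n)$ scales, and find a state $x$ that can be avoided by resampling windows at a small cost. The resampled path is not Markovian, but it certifies that a Markov chain can avoid $x$ at a similar cost. The expensive changes of rates are confined to sets that are small under a prescribed measure $w$. Finally, the minimax theorem gives a mixture in which these sets rarely overlap.

We use the parameters
$$\eta=10^{-3},\qquad H_0=10^7,\qquad H_l=2^{l-1}\,10^4\log\log n,\qquad\lambda_l=e^{H_l}\quad(l\ge1).$$
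Let $L$ be the least $l$ with $\lambda_l\ge n$. For large $n$,
$$\lambda_{l+1}=\lambda_l^2,\quad\lambda_1^\eta=(\log n)^{10},\quad2\le L\le2\log\log n,\quad H_L\le2\log n,\quad\sum_{j\ge l}\frac1{H_j}\le\frac2{H_l},$$
where the last inequality includes $l=0$. All $o(1)$ terms depend only on $n$. Until Section 5.5, we fix a strictly positive probability vector $w$ on $[n]$.

### 5.2 Windows and Classes

For $1\le l\le L$, put Poisson *level-$l$ marks* on the block, at rate $\lambda_lw(y)/F(y)$ while it is at $y$. Obtain each level by independently thinning the next, and include the marks in $\mu$. The level-$l$ marks cut the block into *level-$l$ windows*, whose expected number is $1+\lambda_l$. The whole block is the only level-$0$ window.

A window starts at a state $a$ and ends at some $b\in[n]\cup\{\partial\}$. Given all their endpoints, the windows of one level are independent.

Fix a level $l\ge1$. The expected number of windows starting at $a$ is $\sigma(a)=\mathbf 1\{a=o\}+\lambda_lw(a)$. Let $\Gamma(a,y)$ be the expected time at $y$ in a window started at $a$. Let $\beta_y$ be the law of the endpoint of a window started at $y$, and put
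$$\alpha_y(a)=\sigma(a)\Gamma(a,y)/F(y).$$
By Fact 3, $\alpha_y$ is the law of the position at which a reversed window started at $y$ ends.

**Lemma 1 (Few classes)** *There are successively finer partitions $\mathcal P_1,\dots,\mathcal P_{L-1}$ of $[n]$ with $|\mathcal P_l|\le\lambda_l^{52}$, such that states $y,y'$ in the same class of $\mathcal P_l$ satisfy, at level $l$,*
$$\|\alpha_y-\alpha_{y'}\|_1\le\lambda_l^{-5},\qquad\|\beta_y-\beta_{y'}\|_1\le\lambda_l^{-5}.$$

**Proof of Lemma 1:** Write $\lambda=\lambda_l$ and $\delta=\lambda^{-5}$. Put $\tau(b)=\lambda w(b)$ and $\tau(\partial)=1$. By (A1), the expected time at $b$ from any initial state is at most $2F(b)$, so $\beta_y(b)\le2\tau(b)$.

For each $b$, the process $\beta_{X_t}(b)/\tau(b)$, set to zero when the window ends, is a supermartingale in $[0,2]$. Apply Fact 2, sum over $b$ with weights $\tau(b)$, and use Cauchy–Schwarz. Along any increasing sequence of stopping times in a window, this gives
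$$\mathbb E\sum\|\Delta\beta\|_1^2\le4(1+\lambda).$$

Let $\mathcal N$ be a maximal set of states whose laws $\beta_y$ are pairwise more than $\delta/2$ apart. A window visits at most $1+16(1+\lambda)/\delta^2$ distinct points of $\mathcal N$ in expectation. A block visits at least $|\mathcal N|/2$ in expectation. Hence
$$|\mathcal N|\le2(1+\lambda)\big(1+16(1+\lambda)/\delta^2\big)\le\lambda^{13}.$$
Assigning each state to a nearest point of $\mathcal N$ gives a suitable partition for $\beta$.

The reversed block also satisfies (A1), so the same argument applies to $\alpha$. Take the common refinement for both directions and all levels up to $l$. Its size is at most $\prod_{i\le l}\lambda_i^{26}\le\lambda_l^{52}$. ■

Let $\mathcal P_0=\{[n]\}$, and let $\mathcal P_L$ consist of singletons.

Given $l<L$, a class $C\in\mathcal P_l$, a set $C'\subseteq C$ and $z\in[0,1]$, we use the following notation, with $0^0=1$.

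- $N$ is the number of level-$l$ windows that visit $C$.
- $\xi(I)$ is the number of level-$(l+1)$ windows inside the level-$l$ window $I$ that visit $C'$.
- $g(I)$ is the conditional mean of $z^{\xi(I)}$, given the endpoints of $I$ and that $I$ visits $C$.
- $g=\mathbb E_\mu\big[\sum_{I\text{ visits }C}z^{\xi(I)}\big]/\mathbb E_\mu N$.

At level $0$ the endpoints are fixed, so $g(I)=g$. At the other levels this is almost true.

**Lemma 2 (Endpoints hardly matter)** *For $1\le l<L$,*

*(i) $\mathbb E_\mu\sum_{I\text{ visits }C}|g(I)-g|\le8\lambda_l^{-4}$;*

*(ii) $\mu(N=r)\le2/\mathbb E_\mu N$ for every $r\ge1$.*

**Proof of Lemma 2:** Keep $\lambda,\delta$ as above, and let $\alpha,\beta$ be the laws belonging to one state of $C$. Let $\Phi(a,b)$ be the expected sum of $1-z^{\xi(I)}$ over windows from $a$ to $b$, and let $|\Phi|$ be its total mass. We claim that
$$\big\|\Phi-|\Phi|\,\alpha\otimes\beta\big\|_1\le2\delta|\Phi|.\tag{1}$$

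At the first visit to $C'$ in each subwindow, toss a coin with success probability $1-z$. The first success is a stopping time at which the chain is in $C$. Given that it occurs, the law of the endpoint is therefore within $\delta$ of $\beta$, for every starting state.

Let $h(a)$ be the probability of a success in a window started at $a$. Deleting an initial part of a window cannot increase $\xi$. So $h$ is superharmonic for the chain killed at the end of the window, and it is harmonic outside $C$. Hence $h=\Gamma\zeta$ for some $\zeta\ge0$ supported on $C$. The first marginal of $\Phi$ is
$$\sigma(a)h(a)=\sum_{y\in C}\zeta(y)F(y)\alpha_y(a),$$
which is within $\delta|\Phi|$ of $|\Phi|\alpha$. This proves (1).

Let $\Phi_0$ be the special case $C'=C$, $z=0$. The left side of (i) equals $\|\Phi-(1-g)\Phi_0\|_1$, and $1-g=|\Phi|/|\Phi_0|$. By (1), it is at most $4\delta|\Phi|\le4\delta(1+\lambda)$.

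For (ii), let $s(y)$ be the probability, starting at $y$, that no window after the current one visits $C$. It is the $\beta_y$-average of a function with values in $[0,1]$, so it varies by at most $\delta$ on $C$. Stop at the first visit to $C$ in the $r$-th window that visits $C$. This gives
$$\mu(N\ge r)\min_Cs\le\mu(N=r)\le\max_Cs.$$
Summing the first inequality over $r$ yields $\min_Cs\le1/\mathbb E_\mu N$. Also $\delta\le1/\mathbb E_\mu N$, and (ii) follows. ■

### 5.3 Choosing the State to Hide

For a state $x$, let $C_l\in\mathcal P_l$ be its class, and let $N_l$ count the level-$l$ windows that visit $C_l$. We define numbers $u_l$ backwards, starting from $u_L=1$. Apply the notation above with
$$C=C_l,\qquad C'=C_{l+1},\qquad z=z_l=e^{-H_lu_{l+1}}$$
to obtain $g_l(I)$ and $g_l$. Let $u_l$ be $\min\{1,-H_l^{-1}\log g_l\}$, rounded down to a multiple of $\lambda_l^{-3}$ if $l\ge1$. Put
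$$U_l=u_lN_l,\qquad R_l=\prod_{I\text{ visits }C_l}\frac{z_l^{\xi(I)}}{g_l(I)}.$$

Let $\mathcal G_l$ reveal the entire marked block except the interiors of the level-$l$ windows that visit $C_l$. For each such window, it reveals the endpoints and the fact that $C_l$ is visited. Since $C_{l+1}\subseteq C_l$, these $\sigma$-fields increase with $l$. The variable $R_l$ is $\mathcal G_{l+1}$-measurable, and $\mathbb E_\mu[R_l\mid\mathcal G_l]=1$.

For $1\le l<L$, call a block *$l$-regular* if
$$N_l\le\lambda_l^2\qquad\text{and}\qquad\sum_{I\text{ visits }C_l}|g_l(I)-g_l|\le\lambda_l^{-2}.$$
By Lemma 2, this fails with $\mu$-probability at most $3/\lambda_l$. Every block counts as $0$-regular and $L$-regular. For $l<L$, an $l$-regular block satisfies
$$\log R_l\ge H_l(U_l-U_{l+1})-1,\tag{2}$$
$$\log R_l\le H_l(U_l-U_{l+1}+e_l)\qquad\text{if }U_l\le\eta,\tag{3}$$
where $e_0=0$ and $e_l=2/\lambda_l$ otherwise.

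Both are immediate when $l=0$ or $N_l=0$. Otherwise, (2) follows from $g_l(I)\le e^{-H_lu_l}(1+\lambda_l|g_l(I)-g_l|)$. In (3) we have $u_l\le\eta$, so
$$g_l\ge e^{-H_l(u_l+\lambda_l^{-3})}\ge1/\lambda_l.\tag{4}$$
It follows that $\prod_I g_l(I)\ge g_l^{N_l}(1-1/\lambda_l)\ge e^{-H_l(U_l+2/\lambda_l)}$.

**Lemma 3 (A cheap state)** *If $c_0$ is a sufficiently large constant, some state $x$ has $u_0\le5/H_0$.*

**Proof of Lemma 3:** Put $\Delta_l=\min\{1,(U_l-U_{l+1})^+\}$. By (2) and the bound on irregular blocks,
$$\mathbb E_\mu e^{H_l\Delta_l}\le1+e+3<e^2.$$
The function $\Delta_l$ depends on $x$ only through $(C_{l+1},u_{l+1})$, which takes at most $\lambda_{l+1}^{56}$ values. Take $K$ independent blocks. By Markov's inequality and a union bound, with probability $1-o(1)$ the sum of $\Delta_l$ over these blocks is at most $(2K+57H_{l+1})/H_l$, simultaneously for all $x$ and $l<L$.

By (A2), there is such an outcome in which some state $x$ is unvisited. For this $x$, every block has $U_0=u_0$ and $U_L=0$, so $\sum_l\Delta_l\ge u_0$. Therefore
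$$Ku_0\le\frac{4K}{H_0}+57\Big(\frac{H_1}{H_0}+2L\Big)\le\frac{5K}{H_0}.\qquad■$$

Fix this $x$, noting that $x\ne o$. Let $\nu_l$ be the expected number of level-$l$ windows that visit $x$ under $\mu$. Let $J$ be the least $l\in[1,L-1]$ for which
$$\max\{(1-g_l)\,\mathbb E_\mu N_l,\ \nu_l\}>\lambda_l^{3\eta},\tag{5}$$
and let $J=L$ if there is no such $l$.

We now construct coupled blocks $\omega_0,\dots,\omega_L$. Draw $\omega_0$ from $\mu$. To obtain $\omega_{l+1}$ from $\omega_l$, keep each level-$l$ window $I$ that visits $C_l$ with probability $z_l^{\xi(I)}$. If it is rejected, redraw it given its endpoints and that it visits $C_l$, and repeat until a draw is kept.

By induction, $\omega_l$ has the $\mathcal G_l$-measurable density $f_l=R_0\cdots R_{l-1}$. A $\mathcal G_l$-measurable quantity takes the same value on $\omega_l,\dots,\omega_L$, and we always refer to that value. Let $\mathcal E_l\in\mathcal G_l$ be the event that, for all $i\le l$, the block is $i$-regular and $U_i\le\eta$. Summing (3) gives
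$$f_l\le\lambda_l^\eta\quad\text{on }\mathcal E_{l-1}.\tag{6}$$

**Lemma 4 (Resampling avoids $x$)** *Put $\kappa_l=\mathbf 1_{\mathcal E_l}\log R_l$. Then $\sum_{l<L}\mathbb E\kappa_l^+/H_l\le8/H_0$. With probability at least $3/4$, the event $\mathcal E_L$ holds and $\omega_J$ avoids $x$.*

**Proof of Lemma 4:** Let $s$ be the first level at which $\mathcal E_s$ fails, or $L$ if there is none. Summing (3) gives
$$U_s+\sum_{l<L}\kappa_l/H_l\le u_0+o(1).$$
We have $\mathbb E\kappa_l\ge0$ because relative entropy is nonnegative. Also $\mathbb E\kappa_l^-\le\mathbb E[1/R_l]=1$. The first claim follows, and so does $\Pr(U_s>\eta)\le6/(\eta H_0)<1/100$. By (6), the probability that the block is not $s$-regular is at most $\sum_l3\lambda_l^{\eta-1}=o(1)$. Hence $\Pr(\mathcal E_L)\ge0.98$.

On $\mathcal E_L$ we have $N_L=0$, so $\omega_L$ avoids $x$. This settles the case $J=L$.

Let $J<L$. It suffices to show that $\Pr(\mathcal E_L,\,N_J\ge1)=o(1)$. On this event, (4) gives
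$$(1-g_J)N_J\le H_J(U_J+1/\lambda_J)\le2\log n.$$
For a level-$J$ window visiting $C_J$, let $p(I)$ be its $\mu$-probability of visiting $x$, given $\mathcal G_J$. Under $\mu$, the block avoids $x$ with conditional probability at most $\exp(-\sum_Ip(I))$. On $\mathcal E_L$ we have $f_L\le n^{2\eta}$, so
$$\Pr\Big(\mathcal E_L,\ \sum_Ip(I)>\log n\Big)\le n^{2\eta-1}.$$
Apply Lemma 2(i) with $C'=\{x\}$ and $z=0$, together with (6). Apart from probability $o(1)$, we get $N_J\nu_J/\mathbb E_\mu N_J\le2\log n$ on $\mathcal E_L$.

By (5), the two bounds imply $N_J\le2(\log n)\lambda_J^{-3\eta}\,\mathbb E_\mu N_J$. By Lemma 2(ii) and (6), the probability that $\mathcal E_L$ holds and $N_J$ is this small but positive is at most $4(\log n)\lambda_J^{-2\eta}=o(1)$. ■

### 5.4 From Resampling to a Markov Chain

We first identify the states near which resampling takes place. For $1\le j<J$ and a level-$j$ window $I$, put
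$$\chi_j(I)=1-z_j^{\xi(I)}\,g_j^{\mathbf 1\{I\text{ visits }C_j\}}.$$
Since (5) fails at level $j$,
$$\mathbb E_\mu\sum_I\chi_j(I)\le2(1-g_j)\,\mathbb E_\mu N_j\le2\lambda_j^{3\eta}.\tag{7}$$

Let $h_j(y)$ be the mean of $\chi_j$ for a window started at $y$, and let $h_j^*(y)$ be the same mean for the reversed chain. Let $F_j(y)$ be the expected time at $y$, under $\mu$, during which the current level-$j$ window has not yet visited $x$. Define $W_0=[n]$ and, for $l\ge1$,
$$W_l=\bigcup_{l\le j<J}\Big\{y:\ h_j(y)+h_j^*(y)>\lambda_j^{-1/2}\ \text{ or }\ F_j(y)<F(y)/2\Big\}.$$

Counting the windows that start at a mark, in each time direction, (7) gives $\lambda_j\sum_yw(y)(h_j+h_j^*)(y)\le4\lambda_j^{3\eta}$. Counting the marks that end a window visiting $x$ gives $\lambda_j\sum_yw(y)(1-F_j(y)/F(y))\le\nu_j\le\lambda_j^{3\eta}$. By Markov's inequality,
$$w(W_l)\le\lambda_l^{-1/3}\qquad(l\ge1).\tag{8}$$

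The *level* of an edge $e$ is the largest $l$ such that $W_l$ contains an endpoint of $e$. It is less than $J$. Write $H(e)=H_l$ for this $l$.

Choose $\varphi:[n]\cup\{\partial\}\to[0,\eta]$ with $\varphi(x)=\eta$ and $\varphi(\partial)=0$ such that, for every $y\ne x$,
$$\sum_{e=(y,y')}q(e)\,\frac{1-\rho(e)}{H(e)}=0,\qquad\text{where }\rho(e)=e^{-H(e)(\varphi(y')-\varphi(y))}.\tag{9}$$
To see that $\varphi$ exists, hold the values $\varphi(y')$ fixed and solve for $\varphi(y)$. The root is unique, lies in $[0,\eta]$, and depends continuously on those values. Brouwer's theorem gives a fixed point.

Set $\rho=1$ on edges out of $x$. Let $\psi_l$ equal $\log\rho$ on edges of level $l$, and zero elsewhere. Put
$$Y_l=\operatorname{jump}(\psi_l)-\operatorname{rate}(e^{\psi_l}-1),\qquad Q_l=\operatorname{jump}(\psi_l^2)+\operatorname{rate}(\psi_l^2),\qquad\gamma_l=e^{\eta H_l}.$$
Then $e^{|\psi_l|}\le\gamma_l$. By (9), every block stopped on hitting $x$ satisfies
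$$\sum_{l<J}Y_l/H_l=\varphi(o)-\eta\,\mathbf 1\{x\text{ is hit}\}.\tag{10}$$

We also need the crude bound
$$\mathbb E_\mu Q_l\le4e^{2\eta H_L}\le n-1.\tag{11}$$
For each real $s$, the quantity $(1-e^{-Hs})/H$ is nonincreasing in $H$. So (9) shows that $V=1-e^{-H_L\varphi}$ is superharmonic away from $x$. It is also superharmonic at $x$, where it is maximal. Fact 2 gives $\mathbb E_\mu\operatorname{jump}((\Delta V)^2)\le2$, and $|\psi_l|\le e^{\eta H_L}|\Delta V|$. This proves (11).

**Lemma 5 (Fine resampling preserves coarse likelihoods)** *Apart from probability $o(1)$, on $\mathcal E_L$ we have for all $l<J$*
$$Y_l(\omega_J)\le Y_l(\omega_{l+1})+1+\frac{Q_l(\omega_{l+1})}{12\gamma_l^2}.$$

**Proof of Lemma 5:** Fix $l<j<J$. Write $\lambda=\lambda_j$, $\chi=\chi_j$, $Q=Q_l$ and $\psi=\psi_l$. Let $Q(I)$ and $Y_l(I)$ be the contributions of a level-$j$ window $I$. We begin with two estimates under $\mu$.

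Splitting $I$ at time $t$ into its past $I_t^-$ and future $I_t^+$ gives $\chi(I)\le\chi(I_t^-)+\chi(I_t^+)$. Consequently
$$\sum_I\frac{\chi(I)Q(I)}{1+Q}\le\int\frac{\chi(I_t^+)\,dQ_t}{1+Q_{[0,t]}}+\int\frac{\chi(I_t^-)\,dQ_t}{1+Q_{[t,\infty)}}.$$
Edges of level $l$ have no endpoint in $W_j$. By the Markov property, in the expectation of the first integral we may replace $\chi(I_t^+)$ by $h_j(X_t)\le\lambda^{-1/2}$, where $h_j(\partial)=0$. The remaining integral is at most $\log(1+Q)$. Time reversal handles the second integral in the same way. By (11) and Jensen's inequality,
$$\mathbb E_\mu\sum_I\frac{\chi(I)Q(I)}{1+Q}\le2\lambda^{-1/2}\log n.\tag{12}$$

Next we use $e^{s-s^2/2}\le1+s+s^2/2$, as in [12]. By Fact 1, for every real $\theta$,
$$\exp\big(\theta(\operatorname{jump}(\psi)-\operatorname{rate}(\psi))-\theta^2Q/2\big)$$
has mean at most $1$ on each window. Take $\theta=\pm\lambda^{1/8}$ and a union bound over windows. Since $0\le e^\psi-1-\psi\le\gamma_l\psi^2$, with $\mu$-probability at least $1-4\lambda^{-2}$ all windows satisfy
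$$|Y_l(I)|\le(\lambda^{1/8}/2+\gamma_l)\,Q(I)+3H_j\lambda^{-1/8}.\tag{13}$$

Let $\mathcal R$ be the set of windows replaced in passing from $\omega_j$ to $\omega_{j+1}$. Given $\omega_j$, a window lies in $\mathcal R$ with probability $1-z_j^{\xi(I)}\le\chi(I)$. In rejection sampling, the final draw is independent of whether the first draw was rejected. So given $\omega_{j+1}$, a window visiting $C_j$ lies in $\mathcal R$ with probability
$$1-g_j(I)\le\chi(I)+|g_j(I)-g_j|.$$

On $\mathcal E_j$, both blocks are $j$-regular and have density at most $\lambda^{2\eta}$, by (6). We apply Markov's inequality to (7) and (12). Apart from probability $\mathcal O(\lambda^{-1/25})$, on $\mathcal E_j$ both blocks satisfy (13) and
$$|\mathcal R|\le\lambda^{1/20},\qquad\sum_{I\in\mathcal R}Q(I)\le\lambda^{-1/4}(1+Q).$$
Since $\gamma_l\le\lambda^\eta$, for each of the two blocks this yields
$$\sum_{I\in\mathcal R}\big(|Y_l(I)|+Q(I)\big)\le\lambda_j^{-1/20}(1+Q).\tag{14}$$

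The exceptional probabilities sum to $o(1)$ over all $l$ and $j$. Iterating (14) first gives $1+Q_l(\omega_j)\le2(1+Q_l(\omega_{l+1}))$ for $l<j\le J$. It then gives
$$Y_l(\omega_J)-Y_l(\omega_{l+1})\le8\lambda_{l+1}^{-1/20}\big(1+Q_l(\omega_{l+1})\big).$$
The lemma follows because $\gamma_l^2\le\lambda_{l+1}^\eta$. ■

**Lemma 6 (The Markov cost is small)** *We have $\varphi(o)\le\eta/100$.*

**Proof of Lemma 6:** Put $c=1/(24\gamma_l^2)$ and $S_l=Y_l/2+cQ_l$. When $e^{|\psi|}\le\gamma_l$,
$$e^{\psi/2}(e^{c\psi^2}-1)+c\psi^2\le3c\gamma_l\psi^2\le\tfrac12(e^{\psi/2}-1)^2.$$
Rearranging, $e^{\psi/2+c\psi^2}-1\le(e^\psi-1)/2-c\psi^2$. So Fact 1 gives $\mathbb E_\mu e^{S_l}\le1$. As $\omega_{l+1}$ has density $f_{l+1}$,
$$\mathbb E\big(S_l(\omega_{l+1})-\log f_{l+1}\big)^+\le1.$$

With probability at least $1/2$, the events in Lemmas 4 and 5 both hold. Applying (10) to $\omega_J$, we then have
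$$\varphi(o)\le\sum_{l<J}\frac1{H_l}\Big(1+2\big(S_l(\omega_{l+1})-\log f_{l+1}\big)^++2\sum_{i\le l}\kappa_i^+\Big).$$
The right side is always nonnegative. Its mean is at most $6/H_0+4\sum_i\mathbb E\kappa_i^+/H_i\le38/H_0$. Hence $\varphi(o)\le76/H_0\le\eta/100$. ■

For the second moment, we must measure changes of rates against the occupation times of the reference chain. Write $\|v\|^2=\sum_{e=(y,y')}F(y)q(e)v(e)^2$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product.

**Lemma 7 (One alternative)** *There are multipliers $\rho'>0$ and a set of states $\mathcal B\ni x$ with the following properties. Let $\Lambda_l$ be the factor of $\Lambda(\rho')$ that comes from edges of level $l$.*

*(i) Let $G$ be the event that the block avoids $\mathcal B$, has $\Lambda_l\le e^{\eta H_l}$ for all $l$, and spends time at most $10F(y)\log n$ at every $y$. Then $P^{\rho'}(G)\ge1/2$.*

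*(ii) Let $v_l=|\rho'-1|$ on edges of level $l$ that start outside $\mathcal B$, and $v_l=0$ elsewhere. Then $\|v_l\|^2\le\lambda_l^{10\eta}$ for all $l\ge1$.*

**Proof of Lemma 7:** Let $A(y)$ be the expected time at $y$ under $P^\rho$ before hitting $x$. Put $\operatorname{Ent}(r)=r\log r-r+1$ and
$$D_l=\sum_{e=(y,y')\text{ of level }l}A(y)q(e)\operatorname{Ent}(\rho(e)).$$
Taking $P^\rho$-expectations in (10) gives
$$\eta\,P^\rho(x\text{ is hit})+\sum_lD_l/H_l=\varphi(o)\le\eta/100.\tag{15}$$

We mix in a small amount of the reference dynamics. Put $\varepsilon_j=\lambda_j^{-4\eta}$ and
$$A^+=\sum_{1\le j<J}\varepsilon_jF_j,\qquad A'=A+A^+,\qquad\rho'(y,y')=\frac{A(y)\rho(y,y')+A^+(y)}{A'(y)},$$
with $\rho'=1$ where $A'(y)=0$.

The flow $F_j(y)q(y,y')$ has outflow at least its inflow at every state other than $x$. It sends at most $\nu_j\le\lambda_j^{3\eta}$ into $x$. Hence for $y\ne x$,
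$$A'(y)\sum_{y'}(q\rho')(y,y')\ge\mathbf 1\{y=o\}+\sum_{y'}A'(y')(q\rho')(y',y).$$
The occupation times of $P^{\rho'}$ before hitting $x$ form the least nonnegative solution of these inequalities, so they are at most $A'$. In particular,
$$P^{\rho'}(x\text{ is hit})\le\frac1{100}+\sum_j\lambda_j^{-\eta}.$$
By convexity,
$$\sum_{e=(y,y')\text{ of level }l}A'(y)q(e)\operatorname{Ent}(\rho'(e))\le D_l.\tag{16}$$

Under $P^{\rho'}$, the variable $\log\Lambda_l$ stopped at $x$ thus has mean at most $D_l$. Its negative part has mean at most $1$, since $1/\Lambda_l$ is a likelihood ratio. It therefore exceeds $\eta H_l$ with probability at most $(D_l+1)/(\eta H_l)$. Let $G'$ be the event that $x$ is avoided and $\Lambda_l\le e^{\eta H_l}$ for all $l$. By (15), $P^{\rho'}(G')\ge0.9$. On $G'$ we have $\Lambda(\rho')\le\lambda_J^\eta$.

Put $\mathcal B=\{y:A'(y)<\varepsilon_JF(y)/2\}$, which contains $x$. For $y\in\mathcal B$, let $r(y)$ be the rate at which the reference block jumps from $y$ never to visit $\mathcal B$ again. Put $r=0$ elsewhere, and $\Xi=\int r(X_t)\,dt$.

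By the last-exit decomposition, the mean of $\Xi$ from any state is the probability of visiting $\mathcal B$. Thus $\sum_yF(y)r(y)\le1$, and the mean from each state of $\mathcal B$ is $1$. Kac's moment formula [13] then shows that, from a state of $\mathcal B$, the variable $\Xi$ has moments $k!$. So it is a standard exponential variable, and $\mu(\mathcal B\text{ is visited},\ \Xi\le s)\le s$.

On the other hand, $\mathbb E_{P^{\rho'}}[\Xi;G']\le\sum_yA'(y)r(y)\le\varepsilon_J$. Taking $s=\sqrt{\varepsilon_J}$ gives
$$P^{\rho'}(G',\ \mathcal B\text{ is visited})\le(1+\lambda_J^\eta)\sqrt{\varepsilon_J}=o(1).$$

Under $\mu$, the time at $y$ given a visit is exponential with mean at most $2F(y)$. Hence the time restriction fails on $G'$ with $P^{\rho'}$-probability at most $\lambda_J^\eta n^{-4}=o(1)$. This proves (i).

For (ii), let an edge of level $l$ start at $y\notin\mathcal B$. Then $A'(y)\ge\varepsilon_{l+1}F(y)/2$. This follows from $y\notin W_{l+1}$ if $l+1<J$, and from $y\notin\mathcal B$ if $l+1=J$. Moreover, $(r-1)^2\le2\max(1,r)\operatorname{Ent}(r)$ for all $r>0$, and $\rho'\le\lambda_l^\eta$ on this edge. By (15) and (16),
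$$\|v_l\|^2\le4\lambda_l^\eta D_l/\varepsilon_{l+1}=4\lambda_l^{9\eta}D_l\le\lambda_l^{10\eta}.\qquad■$$

### 5.5 Mixing the Alternatives

**Proof of Proposition 1:** As $w$ varies, only finitely many sequences $(W_l)$ arise. For each one, keep one alternative given by Lemma 7. By (8), for every strictly positive $w$ one of these alternatives satisfies
$$\sum_yw(y)\sum_{l\ge1}\lambda_l^{1/4}\,\mathbf 1\{y\in W_l\}\le\sum_{l\ge1}\lambda_l^{-1/12}\le1.$$
By continuity, this holds for every probability vector $w$. The minimax theorem gives a distribution on the alternatives such that
$$\Pr(y\in W_l)\le\lambda_l^{-1/4}\qquad\text{for all }y\text{ and }l\ge1.\tag{17}$$
Let $Z$ be the average of $\Lambda(\rho')\mathbf 1_G$ under this distribution. Lemma 7(i) gives $\mathbb E_\mu Z\ge1/2$.

By (17), a given edge has level $l\ge1$ with probability at most $2\lambda_l^{-1/4}$. Cauchy–Schwarz and Lemma 7(ii) give $\|\mathbb Ev_l\|^2\le2\lambda_l^{10\eta-1/4}$.

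Draw two alternatives independently, and mark the second with tildes. For $1\le l\le L$, define their overlap by
$$O_l=10\log n\,\Big\langle\sum_{j\ge l}v_j,\ \sum_{j\ge l}\tilde v_j\Big\rangle.$$
Then $O_L=0$, and
$$\Pr(O_l>1)\le\mathbb EO_l\le80(\log n)\lambda_l^{10\eta-1/4}\le\lambda_l^{-1/5}.\tag{18}$$

Let $l\ge1$ be the least index with $O_l\le1$. Let $a$ equal $\rho'$ on edges of level at least $l$, and $1$ elsewhere. Define $\tilde a$ in the same way for the second alternative. By Fact 1,
$$\Lambda(a)\Lambda(\tilde a)=\Lambda(a\tilde a)\exp\Big(\operatorname{rate}\big((a-1)(\tilde a-1)\big)\Big).$$
On $G\cap\tilde G$ the exponent is at most $O_l\le1$, and the omitted factors are bounded by the definition of $G$. Since $\mathbb E_\mu\Lambda(a\tilde a)=1$,
$$\mathbb E_\mu\big[\Lambda(\rho')\Lambda(\tilde\rho');\,G\cap\tilde G\big]\le\exp\Big(1+2\eta\sum_{i<l}H_i\Big).$$

For $l=1$ this equals $e^{1+2\eta H_0}$. For $l\ge2$ it is at most $e\lambda_{l-1}^{4\eta}$, and by (18) this value of $l$ has probability at most $\lambda_{l-1}^{-1/5}$. Therefore
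$$\mathbb E_\mu Z^2\le e^{1+2\eta H_0}+e\sum_{l\ge1}\lambda_l^{4\eta-1/5}\le c_1$$
for an absolute constant $c_1$. This proves Proposition 1, and with it Theorem 2. ■

## 6 Conclusion

For fixed $\epsilon\in(0,1)$, the largest ratio $t_{\rm cov}(M)/m^*(M,\epsilon)$ over irreducible chains with between $3$ and $n$ states is $\Omega(\sqrt{\log\log n})$ and $\mathcal O(\log\log n)$. The $k$-cover time lower bound of [2], which comes from a family of nearly uniform chains, therefore has no chain-by-chain extension to identity testers or sequential learners. For $k=1$, the extension does hold after dividing by $\log\log n$.

Two questions remain. The first is the exact order of the largest ratio. Our lower bound adds costs over $\log\log n$ scales, whereas the example gains only through collisions between them, so we expect the square root to be correct. The second is whether Theorem 2 extends to the time needed to visit each state as often as testing its own row requires.
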